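# A Sharp Threshold for Thresholded Least Squares Representation and Exact Recovery by Automated Spectral Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Automated spectral clustering (AutoSC) builds affinity matrices by thresholding a least squares representation (LSR) and selects one by its relative-eigen-gap. Its guarantee, due to Fan et al., is a sufficient condition for the absence of false connections. That guarantee assumes that the singular vectors already separate the clusters, and it does not imply correct clustering. We replace it by a sharp criterion for data whose law is invariant under rotations within each cluster. This class includes Gaussian data on arbitrary subspaces with arbitrary Gaussian noise, and we require only that an effective dimension be much larger than $\log n$ and that the clusters have size $n^{1-o(1)}$. First, we introduce a *ridge affinity* $\chi(\lambda)$ and prove that keeping $n^{\kappa+o(1)}$ coefficients per column detects the subspaces if $\chi(\lambda)<(1-\kappa)/2$ and fails if $\chi(\lambda)>(1-\kappa)/2$. Second, we show that for a fixed number of clusters, $O(\log^2 n)$ coefficients per column keep every cluster in one component. Consequently, AutoSC with a small enough offset is exact whenever one of its candidates has no false connections. Finally, we compute $\chi$ and obtain exact thresholds for noise and for intersection. For $r$-dimensional subspaces of $\mathbb R^m$, the admissible noise variance grows by a factor of order at least $\sqrt{rm}/\log n$ over the earlier guarantee.

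## 1 Introduction

Subspace clustering partitions the columns of $X\in\mathbb R^{m\times n}$ according to the subspaces near which they lie. A common approach expresses each column through the others and applies spectral clustering to the coefficients. LSR (Lu et al., 2012) is an inexpensive way to do this, because its coefficients have the closed form

$$C=(X^\top X+\lambda I)^{-1}X^\top X.\tag{1}$$

The matrix $C$ is dense, so one keeps only the $\tau$ largest entries of each column (Peng et al., 2017; Fan et al., 2022). The AutoSC method of Fan et al. (2022) chooses $(\lambda,\tau)$ without labels, by maximizing a relative-eigen-gap of the graph Laplacian.

Their Theorem 3.7 gives a range of $\lambda$ in which the thresholded matrix has no false connections. It leaves three questions open. Its hypothesis is a margin between inner products of rows of the right singular matrix, so it does not say which subspaces and noise levels are admissible. It has no converse. It also does not exclude that a cluster breaks into pieces, or that the search prefers a bad candidate. Their Proposition 3.8 assumes that the selected candidate has no false connections and has exactly $k$ components.

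We answer these questions for rotation-invariant data. The paper makes four contributions.

- We determine the pairs $(\lambda,\tau)$ for which thresholded LSR has no false connections, with a matching converse (Theorem 3.3).
- We prove that thresholded LSR does not split a cluster once $\tau$ is of order $\log^2n$, even when false connections are present (Theorem 3.4).
- We deduce that AutoSC recovers the clusters exactly whenever some candidate has no false connections (Theorem 3.5).
- We compute the threshold for Gaussian data (Proposition 3.6). It allows arbitrarily small principal angles and heavily intersecting subspaces (Section 4).

## 2 Related work

**Thresholded regression.** Peng et al. (2017) proposed thresholding ridge coefficients and gave sufficient conditions involving the smallest principal angle. The limit $\lambda\to0$ of (1) is the shape interaction matrix of Costeira and Kanade (1998). Rahmani (2022) studied this matrix for noiseless subspaces with a common intersection, and observed that it tolerates large intersections. His theorems compare the total weights of true and false connections and do not exclude false connections. Corollary 4.3 uses his model with independent innovations. We know of no earlier necessary and sufficient condition for thresholded LSR, and of no earlier proof that the AutoSC search selects a correct candidate.

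**Subspace detection and connectivity.** Semi-random guarantees are known for noisy sparse subspace clustering (Wang and Xu, 2013; Soltanolkotabi et al., 2014) and for thresholded inner products with noise (Heckel and Bölcskei, 2015). They require the normalized affinity between subspaces to be logarithmically small. In our examples it may be close to one. Heckel and Bölcskei also prove connectivity for noiseless data, with a number of neighbors exponential in the subspace dimension. Wang et al. (2016) repair split clusters by an extra merging step.

**Probabilistic tools.** The constant $1/2$ below reflects the classical fact that the largest of $n^2$ Gaussian-like entries is $\sqrt2$ times the largest of $n$; see Jiang (2004) for correlation matrices. Our variance bound for a random orthonormal basis follows Klartag and Regev (2011) and Goldstein et al. (2015). Counting the vertices that merge components of a random subgraph is in the spirit of the sampling lemma of Karger et al. (1995). For $m$ proportional to $n$, we take resolvent asymptotics from Benaych-Georges and Couillet (2016).

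## 3 Thresholded LSR and AutoSC

### 3.1 Preliminary Knowledge

The columns of $X$ form clusters $\mathcal C_1,\dots,\mathcal C_k$ of sizes $n_1,\dots,n_k$, where $k\ge2$. We write $\pi(i)$ for the cluster of column $i$. For $\lambda=0$, (1) means its limit, the projection onto the row space of $X$.

Let $\Gamma_i^\tau$ contain the indices $j\ne i$ of the $\tau$ largest values $|c_{ji}|$, with ties broken by index. Form $\hat C$ by keeping these absolute values and scaling each nonzero column to have sum one. The affinity matrix is $A=(\hat C+\hat C^\top)/2$.

We say that $A$ has the *subspace detection property* if $A_{ij}=0$ whenever $\pi(i)\neq\pi(j)$. We call $A$ *exact* if the connected components of its graph are $\mathcal C_1,\dots,\mathcal C_k$. In that case the row-normalized spectral embedding maps the clusters to $k$ orthonormal vectors, so spectral clustering makes no error.

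Let $\sigma_i(L)$ be the $i$-th smallest eigenvalue of the normalized Laplacian $L$ of $A$, and let $\bar\sigma=k^{-1}\sum_{i\le k}\sigma_i(L)$. AutoSC maximizes

$$\operatorname{reg}(L)=\frac{\sigma_{k+1}(L)-\bar\sigma}{\bar\sigma+\varepsilon}$$

over a grid $\Lambda\times\mathcal T$ of values of $(\lambda,\tau)$.

All limits are taken as $n\to\infty$, and parameters may depend on $n$ unless they are called fixed. We write $a\ll b$ for $a=o(b)$, and $\|\cdot\|$ for the Euclidean or spectral norm. The proofs are in Appendix B.

**Definition 3.1 (Rotation Model).** The data are $X=X^0\operatorname{diag}(O_1,\dots,O_k)$. Here $X^0$ is an arbitrary deterministic matrix, noise included, and the $O_a$ are independent Haar orthogonal matrices of order $n_a$. We assume $\min_a n_a=n^{1-o(1)}$.

The rotations preserve the subspaces, the noise energy of each cluster, and the singular values of the data. No relation between $m$ and $n$ is imposed. If the columns are independent with $x_i\sim N(0,\Sigma_{\pi(i)})$, then the rotations preserve the law of $X$. Such data are therefore covered by conditioning on $X^0$.

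Some randomness is needed for conclusions that depend only on these invariants. For example, if $n_a>m$, a suitable rotation turns a data point into zero.

**Definition 3.2 (Ridge Affinity).** Let $C_{ab}$ be the block of $C$ indexed by $\mathcal C_a\times\mathcal C_b$. Put $M_{ab}=C_{ab}$ for $a\ne b$, and $M_{aa}=C_{aa}-n_a^{-1}(\operatorname{tr}C_{aa})I$. Define

$$v_{ab}=\frac{\|M_{ab}\|_F^2}{n_an_b},\qquad \bar v_a=\max_b v_{ab},\qquad \chi(\lambda)=\max_a\frac{\max_{b\ne a}v_{ab}}{v_{aa}}\in[0,\infty].$$

We call $\lambda$ *regular* if every $\bar v_a$ is positive and the effective dimension

$$r_*=\min_{a,b}\frac{n_an_b\bar v_a}{\|M_{ab}\|^2}$$

satisfies $r_*\gg\log n$.

These quantities depend only on $X^0$ and $\lambda$. Regularity is a condition on dimension and requires no separation between the subspaces. In the standard model of Corollary 4.1, every $\lambda>0$ is regular.

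### 3.2 The Threshold for Subspace Detection

The following theorem is our main result.

**Theorem 3.3.** *Let $X$ follow Definition 3.1 and let $\lambda\ge0$ be regular. Fix $\kappa\in[0,1)$ and $\delta>0$, and let $1\le\tau=n^{\kappa+o(1)}$. There is $c=c(\kappa,\delta)>0$ such that, for large $n$, the following hold with probability at least $1-n^{-c}$.*

1. *If $\chi(\lambda)\le\frac{1-\kappa}2-\delta$, then $A$ has the subspace detection property.*
2. *If $\chi(\lambda)\ge\frac{1-\kappa}2+\delta$, then $A$ does not have it.*

For constant or polylogarithmic $\tau$, the admissible set of $\lambda$ is thus $\{\chi(\lambda)<1/2\}$, up to its boundary. Inside this set, the largest admissible $\tau$ is $n^{1-2\chi(\lambda)+o(1)}$. By part 2, no sufficient condition can certify a larger region of regular parameters in this model. This applies in particular to the condition of Fan et al.

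### 3.3 Connectivity and Relative Eigen-Gap Guided Search

The next theorem makes no assumption on $\chi(\lambda)$.

**Theorem 3.4.** *There is an absolute constant $K_0$ with the following property. Let $X$ follow Definition 3.1, let $\lambda$ be regular, and let $\tau_0$ be an integer with $K_0\log^2n\le\tau_0=n^{o(1)}$. With probability $1-O(k\log n/\tau_0)$, simultaneously for all $\tau\ge\tau_0$, each cluster lies in a single connected component of the graph of $A$.*

Hence $A$ is exact with probability tending to one in part 1 of Theorem 3.3, provided that $\tau\ge K_0\log^2n$ and $\tau\gg k\log n$.

Theorem 3.4 also gives a test that needs no labels. On its event, a graph with $k$ components is exact. Since this holds for good and bad candidates alike, it controls the whole search.

**Theorem 3.5.** *Let $X$ and $\tau_0$ be as in Theorem 3.4. Suppose that the values in $\Lambda$ are uniformly regular and that $k|\Lambda|\log n\ll\tau_0$. Suppose also that $\mathcal T\subset[\tau_0,n^{1-\delta}]$ for a fixed $\delta\in(0,1)$, and that $0<\varepsilon\le n^{-5}$. With probability tending to one, if any candidate has the subspace detection property, then every maximizer of $\operatorname{reg}(L)$ is exact.*

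### 3.4 The Ridge Affinity of Gaussian Data

By the *Gaussian model* we mean independent columns $x_i\sim N(0,\Sigma_{\pi(i)})$, with $k$ fixed, $n_a\asymp n$ and $m=O(n)$. Here regularity means that $r_*/\log n\to\infty$ in probability. The theorems above then hold with probability $1-o(1)$, for $\Lambda$ of bounded size.

**Proposition 3.6.** *In the Gaussian model, $\lambda>0$ is regular in each of the following cases, and the stated formula holds.*

1. *Let $H=\lambda I+\sum_bn_b\Sigma_b$ and $B_a=n_aH^{-1/2}\Sigma_aH^{-1/2}$. Suppose that, for some $\Phi>0$ and all $a$, we have $\|B_a\|_F\asymp\Phi$, $\|B_a\|^2\log n\ll\Phi^2$ and $\operatorname{tr}B_a\ll n$. Then*
$$n_an_bv_{ab}=\operatorname{tr}(B_aB_b)+o_P(\Phi^2).$$

2. *Suppose that $m\asymp n$, $\lambda$ is fixed, $\|\Sigma_a\|=O(1/n)$ and $\operatorname{tr}\Sigma_a\asymp1$. Let $(w_a)$ be the positive solution of*
$$w_a=\frac1{1+\operatorname{tr}(\Sigma_aQ)},\qquad Q=\Big(\lambda I+\sum_bn_bw_b\Sigma_b\Big)^{-1},$$
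*and put $\Omega_{ab}=w_a^2n_b\operatorname{tr}(\Sigma_aQ\Sigma_bQ)$. Then*
$$n_bv_{ab}=w_b^2[(I-\Omega)^{-1}\Omega]_{ab}+o_P(1).$$

Part 1 shows that $\chi$ is a squared affinity between the clusters after ridge whitening. Whitening pulls nearby subspaces apart but amplifies the noise, and $\lambda$ balances these two effects.

## 4 Examples and comparison

In this section $k$ is fixed and every cluster has $N=n/k$ points. The subspace $\mathcal S_a$ has an orthonormal basis $U_a\in\mathbb R^{m\times r}$ with $r\gg\log n$. The data follow the Gaussian model with

$$\Sigma_a=U_aU_a^\top+\varsigma^2I.$$

We take $K_0\log^2n\le\tau=n^{o(1)}$. We say that $\lambda$ *succeeds* if $A$ is exact with probability tending to one. It *fails* if $A$ has a false connection with probability tending to one.

### 4.1 Noise and intersection

**Corollary 4.1.** *Let $m\ll n$ and $\varsigma=O(1)$. For every arrangement of the subspaces, every $\lambda>0$ is regular, and*

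$$\chi(\lambda)=\max_{a\ne b}\frac{\operatorname{tr}(\Sigma_aR\Sigma_bR)}{\operatorname{tr}(\Sigma_aR\Sigma_aR)}+o_P(1),\qquad R=\Big(\sum_b\Sigma_b+\frac\lambda NI\Big)^{-1}.$$

For independent subspaces, let $\zeta>0$ be the smallest singular value of $U=[U_1,\dots,U_k]$. It may tend to zero at any rate.

**Corollary 4.2.** *Let the subspaces be independent and let $r\ll m\ll n$. Suppose that $\varsigma^4m/(r\zeta^4)\to\xi\in[0,\infty)$.*

1. *If $\xi<1/3$, then $\lambda=\frac{1+\sqrt5}2N\zeta^2$ succeeds.*
2. *Let $k=2$ and let all principal angles equal $\theta\to0$, so that $\zeta^2=1-\cos\theta$. For fixed $u>0$, the value $\lambda=uN\zeta^2$ succeeds if*
$$\Big(\frac{u^2}{2(1+u)}-1\Big)^2<1-\xi,$$
*and fails if the reverse strict inequality holds. If $\xi>1$, every deterministic sequence $\lambda>0$ fails.*

In part 2 the critical noise variance is therefore $(1-\cos\theta)\sqrt{r/m}$. As the noise approaches this level, the admissible interval shrinks to $u=1+\sqrt3$.

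**Corollary 4.3.** *Let $\varsigma=0$ and $\mathcal S_a=\mathcal S_0\oplus\mathcal I_a$, where $\dim\mathcal S_0=s<r$ and $\mathcal S_0,\mathcal I_1,\dots,\mathcal I_k$ are independent. Put $d=s+k(r-s)$ and assume $\limsup d/n<1$. Then $\lambda=0$ is regular, and*

$$\chi(0)=\frac{s}{s+k^2(r-s)(1-d/n)}+o_P(1).$$

The transition occurs at $s=k^2(r-s)(1-d/n)$, whatever the nonzero principal angles are. When $d\ll n$, two subspaces may share any fixed fraction below $4/5$ of their dimensions. Ten subspaces may share any fixed fraction below $100/101$.

### 4.2 Comparison with the earlier guarantee

Let $m\le n$, and let $d<m$ be the dimension of the sum of the subspaces. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $X$, let $V$ be its right singular matrix, and let $P$ project onto the first $d$ right singular vectors.

Fan et al. assume that each column of $P$ has $\tau$ off-diagonal entries in its own cluster whose moduli exceed $\alpha$. They also assume that entries between clusters have modulus at most $\beta$, and that $|V_{il}V_{jl}|\le\mu$ for all $i,j,l$. Their proof establishes subspace detection when

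$$\alpha-\beta>\frac{2\mu d\lambda}{\sigma_d^2+\lambda}+\frac{2\mu(m-d)\sigma_{d+1}^2}{\sigma_{d+1}^2+\lambda}.\tag{2}$$

We compare with (2) itself, because the interval printed in their theorem differs from its solution by a sign and a factor $\sigma_{d+1}^2/\sigma_d^2$.

**Proposition 4.4.** *In the setting of Corollary 4.2, suppose that $\varsigma^2\gg\zeta^2\log n/m$. With probability tending to one, (2) holds for no $\lambda>0$.*

Corollary 4.2 allows $\varsigma^2$ of order $\zeta^2\sqrt{r/m}$. This is larger by a factor $\sqrt{rm}/\log n$, and the conclusion is exact clustering.

## 5 Conclusion

We have located the threshold for subspace detection by thresholded LSR, and we have shown that AutoSC is exact when its grid contains a point below that threshold.

The results are asymptotic and hold for most rotations of a data matrix, whereas (2) is a deterministic condition. They need an effective dimension much larger than $\log n$, and they do not cover kernel LSR. Theorem 3.5 uses a smaller offset than the value $10^{-6}$ suggested for practice. Our converse concerns false connections in $A$, and does not exclude correct clustering in spite of them.

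## A More theoretical results

Implementations often scale the columns of $X$ to unit length. This destroys rotation invariance, but the threshold survives.

**Proposition A.1.** *In the Gaussian model, suppose that $\operatorname{tr}\Sigma_a=1$ and $\|\Sigma_a\|\le1/r$, where $r\gg\log n$. Suppose that $\lambda$ is regular and that, with probability tending to one, $\bar v_a\asymp v$ for all $a$, where $v=O(r/n^2)$. Build $A$ from the normalized columns, and keep $\chi$ as defined from the original ones. Then Theorem 3.3 holds with probability $1-o(1)$. So do Theorems 3.4 and 3.5, for $\tau\ge n^\delta$ with fixed $\delta\in(0,1)$ and for boundedly many such $\lambda$.*

In particular, the threshold of Corollary 4.3 also holds for points drawn uniformly from the unit spheres of the subspaces.

## B Proof for the theoretical results

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every fixed $D$. Matrix entries are always compared in modulus. An off-diagonal entry is *true* if its indices lie in one cluster, and *false* otherwise.

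We use Lévy's inequality. If $h$ is $1$-Lipschitz and $u$ is uniform on the unit sphere of $\mathbb R^N$, then

$$\Pr(|h(u)-\mathbb Eh|>z/\sqrt N)\le c_1e^{-c_2z^2}$$

for absolute constants $c_1,c_2>0$. If $h\ge0$, the same holds with $(\mathbb Eh^2)^{1/2}$ in place of $\mathbb Eh$.

### B.1 Two lemmas on the coefficients

For orthogonal $O$, (1) gives $C(XO)=O^\top C(X)O$. Hence $M_{ab}=O_a^\top M^0_{ab}O_b$, where $M^0$ is computed from $X^0$.

**Lemma B.1.** *Let $\lambda$ be regular and $i\in\mathcal C_a$. On an extension of the probability space there are variables $s_1,\dots,s_k\ge0$ and independent standard normals $(g_j)_{j\ne i}$, independent of $(s_b)$, such that w.o.p.*

$$\max_b|s_b^2-v_{ab}|=o(\bar v_a),\qquad c_{ji}=(1+O(n^{-1/3}))\,s_{\pi(j)}g_j\quad\text{for all }j\ne i.$$

*Proof.* Let $s_b^2$ be the average of $c_{ji}^2$ over $j\in\mathcal C_b\setminus\{i\}$, and let $u$ be the column of $O_a$ indexed by $i$.

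Block $b$ of column $i$ of $M$ has norm $\|M^0_{ba}u\|$. As a function of $u$, this is $\|M_{ab}\|$-Lipschitz and has mean square $n_bv_{ab}$. Take $z=(r_*\log n)^{1/4}$, so that $\log n\ll z^2\ll r_*$. By Lévy's inequality, w.o.p.

$$\big|\|M^0_{ba}u\|-\sqrt{n_bv_{ab}}\big|\le z\sqrt{n_b\bar v_a/r_*}=o(\sqrt{n_b\bar v_a}).$$

The diagonal entry $u^\top M^0_{aa}u$ has mean zero and is $2\|M_{aa}\|$-Lipschitz. It is therefore $o(\sqrt{n_a\bar v_a})$ w.o.p. This proves the first assertion.

The law of $X$ is invariant under independent orthogonal transformations of the column sets $\mathcal C_b\setminus\{i\}$. Given $(s_b)$, the corresponding blocks of column $i$ thus have independent uniform directions. For a zero block, choose such a direction independently.

Multiply each direction by an independent chi variable of the matching dimension to obtain $(g_j)$. Since $n_b=n^{1-o(1)}$, each chi variable is w.o.p. the square root of its dimension times $1+O(n^{-1/3})$. ∎

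Put $q_a(y)=\sqrt{2y\bar v_a\log n}$. For fixed $y>0$ and a standard normal $g$,

$$\Pr\big(|g|>(1+o(1))\sqrt{2y\log n}\big)=n^{-y+o(1)}.\tag{3}$$

Lemma B.1 and (3) give three facts about the off-diagonal entries, simultaneously for all $a$ and all columns $i\in\mathcal C_a$.

- **(P1)** For fixed $y\in(0,1)$, w.o.p. the column has $n^{1-y+o(1)}$ entries above $q_a(y)$. This follows from Chernoff's bound.
- **(P2)** For fixed $y>y'>0$, w.o.p. the clusters $b$ with $v_{ab}\le y'\bar v_a$ together contribute at most $\log n$ entries above $q_a(y)$. Indeed, the expected Gaussian count is at most $n^{-c}$ for some $c>0$, so the count exceeds $\log n$ with probability at most $n^{-c\log n}$.
- **(P3)** With probability $1-O(n^{-10})$, no entry exceeds $5\sqrt{\bar v_a\log n}$. This is a union bound.

**Lemma B.2.** *Let $\lambda$ be regular. Fix $c>0$ and $x\in(1,2)$, and suppose that $a\ne b$ and $v_{ab}\ge c\bar v_a$. Put $q=\sqrt{2xv_{ab}\log n}$. Call $i\in\mathcal C_a$ marked if $|c_{ji}|>q$ for some $j\in\mathcal C_b$. With probability at least $1-n^{x-2+o(1)}$, there are at least $n^{2-x-o(1)}$ marked columns, and each $j\in\mathcal C_b$ satisfies $|c_{ji}|>q$ for at most $\log n$ indices $i\in\mathcal C_a$.*

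*Proof.* Let $y_j=M^0_{ab}O_be_j$, and let $u_i$ be the columns of $O_a$. Then $c_{ji}=u_i^\top y_j$. Apply Lévy's inequality as above to $O_be_j$ and $O_b(e_j\pm e_l)/\sqrt2$. W.o.p., for all $j\ne l$,

$$\|y_j\|^2=(1+o(1))n_av_{ab},\qquad\|y_j\pm y_l\|^2=(2+o(1))n_av_{ab}.$$

Condition on such an $O_b$, and let $u$ be a uniform unit vector in $\mathbb R^{n_a}$. Writing $u$ as a normalized Gaussian vector shows that each coordinate of $\sqrt{n_a}\,u$ satisfies (3). Therefore $\Pr(|u^\top y_j|>q)=n^{-x+o(1)}$.

If both $|u^\top y_j|$ and $|u^\top y_l|$ exceed $q$, then $|u^\top(y_j\pm y_l)|>2q$ for one sign. This has probability at most $n^{-2x+o(1)}$. Since $x>1$, Bonferroni's inequalities show that a given column is marked with probability $p=n^{1-x+o(1)}$.

For a function $h$ on the sphere, $\mathbb E[h(u_2)\mid u_1]$ is its spherical Radon transform. This operator vanishes on harmonics of odd degree. On harmonics of degree $2l\ge2$ it has the eigenvalue

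$$(-1)^l\prod_{t=1}^l\frac{2t-1}{n_a+2t-3}$$

(see Klartag and Regev, 2011). Thus $|\operatorname{Cov}(h(u_1),h(u_2))|\le\operatorname{Var}(h)/(n_a-1)$. The number of marked columns has mean $n_ap$ and variance at most $2n_ap$. Chebyshev's inequality gives the first assertion.

Finally, $O_a^\top y_j$ has a uniform direction and $x>1$. The argument for (P2) gives the second assertion. ∎

### B.2 Proof for Theorem 3.3

*Part 1.* We may assume $\delta<(1-\kappa)/2$. Here $\bar v_a=v_{aa}$ for every $a$. Put $y=1-\kappa-\delta$. Then

$$\frac{y}{(1-\kappa)/2-\delta}\ge2+2\delta.$$

By Lemma B.1 and (3), a given false entry of a column in $\mathcal C_a$ exceeds $q_a(y)$ with probability at most $n^{-2-2\delta+o(1)}$. So with probability at least $1-n^{-2\delta+o(1)}$, no false entry does. By (P1), each column has $n^{\kappa+\delta+o(1)}\ge\tau$ entries above this level. Hence only true entries are retained.

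*Part 2.* Put $\chi_0=(1-\kappa)/2+\delta$. Choose $a$ attaining $\chi(\lambda)$, and choose $b\ne a$ maximizing $v_{ab}$. Then $v_{ab}\ge\chi_0v_{aa}$ and $v_{ab}\ge\min(1,\chi_0)\bar v_a$. Fix $x\in(1,2)$ with $x\chi_0\ge1-\kappa+\delta$, and apply Lemma B.2.

A marked column that retains no false entry must have $\tau$ true entries above $q$. In the coupling of Lemma B.1, this w.o.p. requires two events:

- some $j\in\mathcal C_b$ has $g_j^2>(2x-o(1))\log n$;
- at least $\tau$ indices $j\in\mathcal C_a\setminus\{i\}$ have $g_j^2>2(1-\kappa+\delta-o(1))\log n$.

These events are independent. The first has probability at most $n^{1-x+o(1)}$. By Markov's inequality, the second has probability at most $n^{\kappa-\delta+o(1)}/\tau=n^{-\delta+o(1)}$.

The expected number of marked columns that retain no false entry is therefore at most $n^{2-x-\delta+o(1)}$. With probability at least $1-n^{-\delta/2+o(1)}$, there are at most $n^{2-x-\delta/2}$ of them. Lemma B.2 provides more marked columns than this, so some false entry is retained. ∎

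### B.3 Proof for Theorem 3.4

Let $G_t$ be the undirected graph that joins each $i$ to $\Gamma_i^t$. These graphs increase with $t$, and by (P1) the edges of $G_{\tau_0}$ have nonzero weights. It is enough to treat $G_{\tau_0}$.

The idea is to rotate one data point into another point of the same cluster. If the two lie in different components, some intermediate point has neighbors in two components. Every intermediate point is distributed like a data point, and few data points can join components in this way.

Below, $\tau_0/2\le t\le\tau_0-2$ and $p\in[1/4,3/4]$. Let $S$ contain each vertex independently with probability $p$, independently of $X$. Define:

- $\nu(t,p)$, the expected number of components of the induced graph $G_t[S]$;
- $\varrho_i(t,p)$, the probability that $\Gamma_i^t\cap S$ meets at least two components of $G_t[S\setminus\{i\}]$.

**Step 1: few vertices join components.** Inserting $i$ changes the number of components by one minus the number of components adjacent to $i$. The Margulis–Russo formula, that is, differentiation of the product measure, gives

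$$\partial_p\nu(t,p)\le n(3/4)^t-\sum_i\varrho_i(t,p).$$

Since $\nu\ge0$, every interval $[p,p+h]\subset[1/4,3/4]$ contains a point $p'$ with

$$\sum_i\varrho_i(t,p')\le\nu(t,p)/h+o(1).\tag{4}$$

**Step 2: neighborhoods move slowly.** Fix distinct $i,j\in\mathcal C_a$ and put $J=[n]\setminus\{i,j\}$. Define

$$w(\phi)=\cos\phi\;C_{Ji}+\sin\phi\;C_{Jj},$$

and let $\Gamma(\phi)\subset J$ index the $t-1$ largest entries of $w(\phi)$. Rotating columns $i$ and $j$ of $X$ by $\phi$ preserves the law of $X$. It fixes $C_{JJ}$ and replaces $w(\cdot)$ by $w(\phi+\cdot)$.

Let $\ell=\lceil300\log n\rceil$ and $\phi_h=h\pi/(2\ell)$. We claim that, with probability $1-O(n^{-9})$,

$$|\Gamma(\phi_{h-1})\cap\Gamma(\phi_h)|\ge t/8\qquad(1\le h\le\ell).\tag{5}$$

By invariance, it suffices to treat $h=1$ with failure probability $O(n^{-10})$. Divide $C$ by $\sqrt{\bar v_a}$, so that $\bar v_a=1$. Apply Lemma B.1 to column $i$, condition on $(s_b)$ with $\max_bs_b^2=1+o(1)$, and put $\tilde w_l=s_{\pi(l)}g_l$.

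Let $\Psi(q)=\sum_{l\in J}\Pr(|\tilde w_l|>q)$, and define $q_1>q_2$ by $\Psi(q_1)=t/4$ and $\Psi(q_2)=t/2$. By (3), both levels equal $(1+o(1))\sqrt{2\log n}$.

On $[q_2,q_1]$, the terms of $\Psi$ with variance below $1/2$ sum to $o(1)$. For a term with variance $s^2\ge1/2$, Mills' inequality gives

$$-\frac{d}{dq}\log\Pr(s|g|>q)\le\frac q{s^2}+\frac1q\le5\sqrt{\log n}.$$

Hence $\log2-o(1)\le5\sqrt{\log n}\,(q_1-q_2)$. For large $n$ this yields $q_1-q_2\ge1/(8\sqrt{\log n})$.

By (P3), $\|w(\phi_1)-w(0)\|_\infty\le10\phi_1\sqrt{\log n}$ and $\|w(0)-\tilde w\|_\infty=O(n^{-1/3}\sqrt{\log n})$. So both $w(0)$ and $w(\phi_1)$ differ from $\tilde w$ by less than $(q_1-q_2)/2$ in every coordinate.

Since $t\gg\log n$, Chernoff's bound shows that w.o.p. at least $t/8$ entries of $\tilde w$ exceed $q_1$, and at most $t-1$ exceed $q_2$. Every index of the first kind then belongs to both $\Gamma(0)$ and $\Gamma(\phi_1)$. This proves (5).

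**Step 3: connecting a pair.** Let $G'$ be the graph on $J$ obtained by keeping $t$ entries in each column of $C_{JJ}$. Then

$$G_t[J]\subset G'\subset G_{t+2}[J],\qquad\Gamma(0)\subset\Gamma_i^t,\qquad\Gamma(\pi/2)\subset\Gamma_j^t.$$

Let $\mathcal E(\phi)$ be the event that $\Gamma(\phi)\cap S$ meets at least two components of $G'[S\cap J]$. By invariance, its probability does not depend on $\phi$. It is also independent of whether $j\in S$.

If $\mathcal E(0)$ occurs and $j\notin S$, then the event defining $\varrho_i$ occurs. Thus $\Pr(\mathcal E(\phi))\le4\varrho_i(t,p)$.

Given (5), w.o.p. each intersection in (5) meets $S$. If in addition no $\mathcal E(\phi_h)$ occurs, then all the sets $\Gamma(\phi_h)\cap S$ lie in one component of $G'[S\cap J]$. Both $i$ and $j$ are adjacent to this component. Writing $\not\sim$ for "not connected to", we obtain

$$\Pr\big(i\not\sim j\text{ in }G_{t+2}[S\cup\{i,j\}]\big)\le4(\ell+1)\varrho_i(t,p)+O(n^{-9}).\tag{6}$$

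**Step 4: contraction.** In a graph on $S$, choose for each cluster a *main component* that contains as many of its vertices as possible. Call a vertex *stray* if it is outside the main component of its cluster. The number of stray vertices of $\mathcal C_a$ is at most the number of ordered disconnected pairs in $\mathcal C_a\cap S$, divided by $|\mathcal C_a\cap S|$.

W.o.p., $|\mathcal C_a\cap S|\ge n_a/8$ for all $a$, and $|\Gamma_i^t\cap S|\ge t/8$ for all $i$. Every component of $G_{t+2}[S]$ that is not a main component then consists of at least $t/8$ stray vertices. By (6),

$$\nu(t+2,p)\le k+\frac{256(\ell+1)}t\sum_i\varrho_i(t,p)+o(1).\tag{7}$$

Put $T=\lceil\log_2n\rceil$, $t_h=\lceil\tau_0/2\rceil+2h$ and $p_0=1/4$. For $h<T$, choose $p_{h+1}\in[p_h,p_h+1/(4T)]$ by (4) with $t=t_h$. Since $\ell T=O(\log^2n)$, a large enough $K_0$ turns (7) into

$$\nu(t_{h+1},p_{h+1})\le k+1+\tfrac12\nu(t_h,p_h).$$

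It follows that $\nu(t_T,p_T)\le2k+3$. Also $p_T\le1/2$, and $t_T+2\le\tau_0$ for large $n$.

One more use of (4), on an interval of length $1/4$, gives $p$ with $\sum_i\varrho_i(t_T,p)=O(k)$. The graph in (6) is a subgraph of $G_{\tau_0}$. Hence the full graph $G_{\tau_0}$ has $O(k\log n)$ stray vertices in expectation. With probability $1-O(k\log n/\tau_0)$, it has fewer than $\tau_0/2$.

**Step 5: no vertex is stray.** Say that $b$ is *close to* $a$ if $v_{ab}\ge0.9\bar v_a$. Suppose that $b\ne a$ is close to $a$, and apply Lemma B.2 with $x=3/2$. The resulting level satisfies $q\ge q_a(1.35)$. By (P2), each column in $\mathcal C_a$ has at most $\log n$ entries above $q$, so all of them are retained.

The entries above $q$ thus give at least $n^{1/2-o(1)}$ edges of $G_{\tau_0}$ between $\mathcal C_a$ and $\mathcal C_b$. At most $\log n$ of these edges meet any one vertex, so the $n^{o(1)}$ stray vertices cannot cover them. The main components of $a$ and $b$ therefore coincide. The failure probability over all pairs is at most $k^2n^{-1/2+o(1)}=o(1/\tau_0)$.

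Now let $i\in\mathcal C_a$. By (P1), its $\tau_0$ retained entries exceed $q_a(0.95)$. By (P2), at most $\log n$ of them come from clusters that are not close to $a$. Since $\tau_0-\log n>\tau_0/2$, the vertex $i$ has a neighbor that is not stray and whose cluster is close to $a$. Hence $i$ lies in the main component of $a$. ∎

### B.4 Proof for Theorem 3.5

With probability tending to one, the conclusion of Theorem 3.4, (P3), and (P1) with $y=\delta/2$ hold for all $\lambda\in\Lambda$. We work on this event.

For every candidate, the retained entries of a column in $\mathcal C_a$ lie between $\sqrt{\delta\bar v_a\log n}$ and $5\sqrt{\bar v_a\log n}$. Every edge of $A$ therefore has weight at least $\sqrt\delta/(10\tau)$. The total volume is $n$. Every vertex has at least $\tau$ neighbors, so every component has diameter at most $3n/\tau$.

Consider a nonzero eigenvalue of $L$. It equals

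$$\frac{\sum_{i<j}A_{ij}(f_i-f_j)^2}{\sum_i\deg(i)f_i^2}$$

for a function $f$ on one component with $\sum_i\deg(i)f_i=0$ and $\max_i|f_i|=1$. The denominator is at most $n$. Join a vertex with $|f_i|=1$ to a vertex of the opposite sign by a shortest path. Cauchy–Schwarz along this path bounds the numerator below by $\sqrt\delta/(30n)$. So every nonzero eigenvalue is at least $cn^{-2}$, where $c=\sqrt\delta/30$.

A candidate with the subspace detection property is exact, by Theorem 3.4. It satisfies $\operatorname{reg}(L)\ge cn^{-2}/\varepsilon\ge cn^3$.

A candidate with fewer than $k$ components has $\bar\sigma\ge c/(kn^2)$. It satisfies $\operatorname{reg}(L)\le2kn^2/c\ll n^3$.

Every maximizer thus has at least $k$ components. No cluster is split, so these components are the clusters. ∎

### B.5 Proof for Proposition 3.6

*Part 1.* Put $Y=H^{-1/2}X$, with columns $y_i$ and cluster blocks $Y_a$. Then

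$$C=Y^\top(I+E)^{-1}Y,\qquad E=\sum_a(Y_aY_a^\top-B_a).$$

The matrix $Y_aY_a^\top$ is the sample covariance of $n_a$ Gaussian vectors with covariance $B_a$. Koltchinskii and Lounici (2017) prove that, for an absolute constant $c$,

$$\mathbb E\|Y_aY_a^\top-B_a\|\le c\Big(\sqrt{\|B_a\|\operatorname{tr}B_a/n_a}+\operatorname{tr}B_a/n_a\Big).\tag{8}$$

Since $\|B_a\|\le1$, we get $\|E\|=o_P(1)$. Using $\operatorname{tr}B_a\le\sqrt m\|B_a\|_F$, we also get

$$\|C\|=O_P\big(\max_a\|B_a\|+\Phi/\sqrt n\big)=o_P(\Phi/\sqrt{\log n}).\tag{9}$$

For distinct $i\in\mathcal C_a$ and $j\in\mathcal C_b$, we have

$$\mathbb E(y_i^\top y_j)^2=\frac{\operatorname{tr}(B_aB_b)}{n_an_b},\qquad\mathbb E(y_i^\top y_j)^4=O(\Phi^4/n^4).$$

Also $\mathbb E\|y_i\|^4\le3(\operatorname{tr}B_a/n_a)^2=O(\Phi^2/n)$. Thus $\|Y^\top Y\|_F=O_P(\Phi)$, and

$$\|C-Y^\top Y\|_F\le\|(I+E)^{-1}-I\|\,\|Y^\top Y\|_F=o_P(\Phi).$$

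Centering a block does not increase its Frobenius norm, so we may replace $C$ by $Y^\top Y$.

Only $O(n^3)$ pairs of terms $(y_i^\top y_j)^2$ share an index. The sum of the off-diagonal terms over a block therefore has variance $O(\Phi^4/n)$. The centered diagonal contributes at most $n_a\operatorname{Var}(\|y_i\|^2)=O(\Phi^2/n)$ in expectation. This proves the formula. Regularity follows from (9) and $\operatorname{tr}B_a^2\asymp\Phi^2$.

*Part 2.* We have $I-C=\lambda(X^\top X+\lambda I)^{-1}$. Under the stated assumptions, Propositions 5 and 6 of Benaych-Georges and Couillet (2016), taken at $z=-\lambda$, give in our notation

$$\operatorname{tr}(I-C)_{aa}=n_aw_a+o_P(n),$$

$$\|(I-C)_{ab}\|_F^2=\mathbf 1_{a=b}\,n_aw_a^2+n_aw_b^2[(I-\Omega)^{-1}\Omega]_{ab}+o_P(n).$$

Centering the diagonal blocks removes the first term in the second line, which yields the formula.

Next, $\sum_b\Omega_{ab}w_b\le w_a^2\operatorname{tr}(\Sigma_aQ)<w_a$. The nonnegative matrix $\Omega$ therefore has spectral radius below one, and $[(I-\Omega)^{-1}\Omega]_{aa}\ge\Omega_{aa}$.

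The numbers $w_a$ and the eigenvalues of $Q$ are of order one, and $\operatorname{tr}\Sigma_a^2\ge(\operatorname{tr}\Sigma_a)^2/m$. So $\Omega_{aa}$ is bounded away from zero, and $\|M_{aa}\|_F^2$ is of order $n$. Since $\|M_{ab}\|\le1$, the value $\lambda$ is regular. ∎

### B.6 Proof for Corollaries 4.1 and 4.2

Put $\eta=k\varsigma^2+\lambda/N$, so that $R=(UU^\top+\eta I)^{-1}$. Let

$$F=U^\top RU=U^\top U(U^\top U+\eta I)^{-1},$$

with $r\times r$ blocks $F_{ab}$. We have $B_a=R^{1/2}U_aU_a^\top R^{1/2}+\varsigma^2R$.

Since $\|U\|^2\le k$, the eigenvalues of $F_{aa}$ lie in $[1/(k+\eta),k/(k+\eta)]$. Both summands of $B_a$ are positive semidefinite, so

$$\|B_a\|_F\asymp\frac{\sqrt r}{k+\eta}+\varsigma^2\|R\|_F,\qquad\|B_a\|\le\Big\|\sum_bB_b\Big\|\le\frac{k(1+\varsigma^2)}{k+\eta}.$$

Also $\operatorname{tr}B_a\le m\ll n$. Part 1 of Proposition 3.6 applies and proves Corollary 4.1.

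For Corollary 4.2, expand

$$\operatorname{tr}(B_aB_b)=\|F_{ab}\|_F^2+\varsigma^2\big(\|RU_a\|_F^2+\|RU_b\|_F^2\big)+\varsigma^4\operatorname{tr}R^2.\tag{10}$$

Here $\varsigma^2\ll\zeta^2$, so $\lambda=uN\zeta^2$ gives $\eta/\zeta^2\to u$. Whenever $\eta/\zeta^2\to u\in(0,\infty)$, the middle term of (10) is at most $2r\varsigma^2/\eta=o(r)$. The last term is $r(\xi/u^2+o(1))$. Hence $\operatorname{tr}B_a^2\asymp r$ and

$$\operatorname{tr}B_a^2-2\operatorname{tr}(B_aB_b)=\|F_{aa}\|_F^2-2\|F_{ab}\|_F^2-r\xi/u^2+o(r).\tag{11}$$

*Part 1.* Put $f=\zeta^2/(\zeta^2+\eta)$, which tends to $1/(1+u)$. From $fI\preceq F\preceq I$ we get $F^2\preceq(1+f)F-fI$. Taking the trace of block $(a,a)$ gives, for $b\neq a$,

$$\|F_{aa}\|_F^2-2\|F_{ab}\|_F^2\ge\operatorname{tr}\big(3F_{aa}^2-2(1+f)F_{aa}+2fI\big)\ge r\Big(2f-\frac{(1+f)^2}3\Big).$$

For $u=(1+\sqrt5)/2$ we have $u^2=1+u$, and the last expression is $r/(3u^2)+o(r)$. By (11), $\chi$ stays below $1/2$ by a fixed margin when $\xi<1/3$. Theorems 3.3 and 3.4 give success.

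*Part 2.* In principal bases, $F_{aa}=\frac{f_++f}2I$ and $F_{12}=\frac{f_+-f}2I$, where $f_+=(2-\zeta^2)/(2-\zeta^2+\eta)$. If $\eta/\zeta^2\to u\in(0,\infty)$, then $f_+\to1$, and (11) equals

$$\frac r{u^2}\bigg[1-\xi-\Big(\frac{u^2}{2(1+u)}-1\Big)^2+o(1)\bigg].$$

This proves the stated criterion.

Now let $\xi>1$. By passing to subsequences, it remains to treat the limits $0$ and $\infty$ of $\eta/\zeta^2$. By symmetry, the last two terms of (10) do not depend on $(a,b)$.

If $\eta/\zeta^2\to0$, the last term is at least $\varsigma^4(m-2r)/\eta^2\gg r\ge\|F_{ab}\|_F^2$. If $\eta/\zeta^2\to\infty$, then $f/f_+\le f+\zeta^2/(2-\zeta^2)\to0$. In both cases $\chi\to1$ in probability, so $\lambda$ fails. ∎

### B.7 Proof for Corollary 4.3

We may take each $\mathcal I_a$ orthogonal to $\mathcal S_0$. By independence of the subspaces, the row space of $X$ is spanned by independent standard Gaussian rows. Of these, $s$ are supported on all columns, and $r-s$ are supported on each cluster.

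Hence $C=P+\Pi$, where $P=\operatorname{diag}(P_1,\dots,P_k)$ and each $P_a$ is a projection of rank $r-s$. Given $P$, the matrix $\Pi$ is a uniformly random projection of rank $s$ inside $\ker P$. This kernel has dimension $D=n-k(r-s)$ and splits into $k$ blocks of equal dimension. Put $y=s/D$ and $W=\Pi-y(I-P)$, so that $\|W\|_F^2=s(1-y)$.

In an orthonormal basis of $\ker P$, an off-diagonal entry of $\Pi$ has second moment $s(D-s)/(D(D-1)(D+2))$. This gives

$$\mathbb E\|W_{ab}\|_F^2=s(1-y)/k^2+o(r)$$

for $a\ne b$. The case $a=b$ follows by symmetry and subtraction. Also $\mathbb E\operatorname{tr}W_{aa}=0$.

A function on $SO(D)$ that is $1$-Lipschitz in the Frobenius norm has variance $O(1/D)$ (Meckes, 2019, Chapter 5). As functions of the rotation that generates $\Pi$, the quantities $\|W_{ab}\|_F$ and $\operatorname{tr}W_{aa}$ have Lipschitz constants at most $2$ and $2\sqrt D$. Therefore

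$$\|W_{ab}\|_F^2=s(1-y)/k^2+o_P(r),\qquad\operatorname{tr}W_{aa}=O_P(1).$$

Now $C_{ab}=W_{ab}$ for $a\ne b$, while $C_{aa}=yI+(1-y)P_a+W_{aa}$ with $P_aW_{aa}=0$. Centering gives

$$\|M_{aa}\|_F^2=(1-y)^2(r-s)\frac Dn+\frac{s(1-y)}{k^2}+o_P(r).$$

The identity $(1-y)D/n=1-d/n$ yields the formula for $\chi(0)$. It also shows that $\|M_{aa}\|_F^2$ is of order $r$. Since $\|M_{ab}\|\le1$, regularity follows. ∎

### B.8 Proof for Proposition 4.4

Here $d=kr$, and $\mu\ge1/n$ because the columns of $V$ are unit vectors.

The projection $P$ of Section 4.2 transforms under rotations as $C$ does. The true part of its first column therefore has a uniform direction. Its squared norm is at most $P_{11}$, and $\mathbb EP_{11}\le d/N$. Let $\epsilon/n$ be its largest entry. Then $\alpha\le\epsilon/n$ and $\epsilon=O_P(\sqrt{d\log n})=o_P(d)$.

If (2) holds, then

$$\frac\lambda{\sigma_d^2+\lambda}<\frac\epsilon{2d},\qquad\frac{\sigma_{d+1}^2}{\sigma_{d+1}^2+\lambda}<\frac\epsilon{2(m-d)}.$$

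With probability tending to one, both right sides are below $1/2$. In that case $\lambda/\sigma_d^2<\epsilon/d$ and $\sigma_{d+1}^2/\lambda<\epsilon/(m-d)$. Multiplying gives

$$\frac{\sigma_{d+1}^2}{\sigma_d^2}<\frac{\epsilon^2}{d(m-d)}=O_P\Big(\frac{\log n}m\Big).$$

On the other hand, $m\ll n$. By (8) with $\lambda=0$, the matrix $XX^\top$ lies between $(1\pm o_P(1))N(UU^\top+k\varsigma^2I)$ in the semidefinite order. Thus

$$\frac{\sigma_{d+1}^2}{\sigma_d^2}=(1+o_P(1))\frac{k\varsigma^2}{\zeta^2+k\varsigma^2}\gg\frac{\log n}m.$$

The two bounds are incompatible with probability tending to one, and neither depends on $\lambda$. ∎

### B.9 Proof for Proposition A.1

Let $C'$ be computed from the normalized columns, and put $E=\operatorname{diag}(\|x_i\|^2-1)$. The variance formula and Bernstein's inequality for Gaussian quadratic forms give

$$\|E\|_F=O_P(\sqrt{n/r}),\qquad\|E\|=O_P(\sqrt{\log n/r})=o_P(1).$$

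Put $Z=I-C$. When $\|E\|<1$, equation (1) gives

$$I-C'=(I+E)^{1/2}\sum_{l\ge0}(-1)^lZ(EZ)^l\,(I+E)^{1/2}.$$

For $\lambda=0$ this identity follows by continuity.

Write $Z=Z_0+W$, where $Z_0$ is the diagonal part of $Z$. Both $\|Z\|$ and $\|Z_0\|$ are at most one. By Lemma B.1 and (P3), with probability tending to one all columns of $W$ satisfy

$$\|w_i\|^2=O(nv),\qquad\|w_i\|_4^4=O(nv^2),\qquad\|w_i\|_\infty=O(\sqrt{v\log n}).$$

For $i\ne j$, expand the $(i,j)$ entry of $Z(EZ)^l$ according to the positions of the first and last factors $W$.

- Terms with no factor $W$ vanish.
- Terms with exactly one factor $W$ sum to at most $(l+1)\|E\|^l|W_{ij}|$.
- For $l\ge2$, the remaining terms sum to at most $l^2\|E\|^l\|w_i\|\|w_j\|$.
- For $l=1$, the remaining term is $w_i^\top Ew_j$, which is at most $\|E\|_F\|w_i\|_4\|w_j\|_4$.

Summing over $l$ and using $n\sqrt v=O(\sqrt r)$, we obtain

$$\max_{i\ne j}|c'_{ij}-c_{ij}|=O_P\Big(\sqrt v+\frac{\sqrt v\log n}{\sqrt r}\Big)=o_P(\sqrt{v\log n}).$$

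The proof of Theorem 3.3 and the weight bounds in Section B.4 compare entries only with levels of order $\sqrt{v\log n}$. Multiplying these levels by $1+o(1)$ changes none of the estimates, so both arguments apply to $C'$.

Finally, let $\tau_0=\lceil K_0\log^2n\rceil$. By (P1), the $\tau_0$ largest entries of a column of $C$ in $\mathcal C_a$ exceed $q_a(1-\delta/4)$, and fewer than $n^\delta$ entries exceed $q_a(1-\delta/2)$. Those $\tau_0$ entries are therefore retained from $C'$ whenever $\tau\ge n^\delta$. The graph built from $C'$ contains $G_{\tau_0}$, so Theorem 3.4 carries over. The proof of Theorem 3.5 then applies unchanged. ∎
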